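# THE SHARP ORDER OF WELL-POSEDNESS IN SET OPTIMIZATION WITH RESPECT TO VARIABLE DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate of pointwise well-posedness that can be guaranteed for the outcome sets of a set optimization problem. A solution has order $p$ if every outcome set that is worse than its own by at most $\varepsilon$ is better by at most $O(\varepsilon^{1/p})$. Let the domination structure be transitive and $\alpha$-Hölder continuous, with closed convex cones that have a common interior direction. Let the objective be a Lipschitz map from a compact subset of $\mathbb R^d$ into the compact subsets of $\mathbb R^m$, and put
$$p^*=\min\{d,m-1\}+1/\alpha .$$
Without convexity of the objective, we prove that solutions of every order $p>p^*$ exist and approximate every minimal value. For $\alpha=1$ this holds with $p=p^*$. For all $d\ge1$, $m\ge2$ and $\alpha\in(0,1]$ we construct a problem with no solution of order less than $p^*$. Thus solutions with bounded trade-offs can fail to exist even for a fixed cone in the plane. They do exist if the outcome sets are finite, $\alpha=1$ and the cones lie in one Bishop–Phelps cone. The proofs use new strictly monotone scalarizing functionals that need no solution as a reference set.

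*Mathematics Subject Classification.* 90C29, 90C31, 49K40, 49J53.

*Key words and phrases.* Set optimization, variable domination structures, scalarization, well-posedness, proper efficiency.

## 1. Introduction

In set optimization each decision produces a set of outcomes, and decisions are ranked by comparing these sets. This approach goes back to Kuroiwa [16]. Eichfelder and Pilecka [4] extended it to variable domination structures, in which the ordering cone depends on the outcome.

Pointwise well-posedness for a fixed cone was studied in [10, 14]. Köbis, Le, Tammer and Yao [15] treated variable structures by means of a modification $\varphi$ of the Gerstewitz functional [8], and they found two classes of well-posed problems. Their results start from a given strictly minimal solution, use its value as the reference set of the scalarization, and yield convergence without a rate. Rates are part of the notions of strict efficiency of higher order [2, 11, 13], which are used for optimality conditions and stability at a given solution.

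In vector optimization it is classical that solutions with the best possible rate exist. These are the properly efficient solutions of Geoffrion [7] and the super efficient solutions of Borwein and Zhuang [3], and their density is the subject of theorems of Arrow–Barankin–Blackwell type [1, 3]. Notions of proper efficiency for the set approach were proposed in [12]. We know of no result that identifies the rate which can be guaranteed for a nonconvex set problem, even with a fixed cone.

This paper finds that rate. For an objective map $F$, the number $\varphi(F(x),F(\bar x))$ is the loss incurred in passing from $\bar x$ to $x$, and $\varphi(F(\bar x),F(x))$ is the gain. We look for solutions at which
$$\text{gain}^{\,p}\le C\cdot\text{loss}\qquad\text{for all feasible }x .$$
Suppose that the structure is transitive and $\alpha$-Hölder, with closed convex cones that have a common interior direction. Suppose also that $F$ is a Lipschitz map from a compact subset of $\mathbb R^d$ into the compact subsets of $\mathbb R^m$, $m\ge2$. We prove that the threshold for the existence of such solutions is exactly
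$$p^*=\min\{d,m-1\}+\frac1\alpha$$
(Theorems 4.1 and 5.1). Above the threshold, and at it when $\alpha=1$, these solutions approximate every minimal value. Below it there may be none. For a merely continuous structure there may be no solution of any finite order.

Finite outcome sets behave differently. If the structure is Lipschitz and its cones lie in one Bishop–Phelps cone, then solutions of order one approximate every minimal value, in any normed space. For sets of at most $n$ points in a fixed bounded part of $\mathbb R^m$, the best order with a constant independent of $F$ is then $\min\{n,m\}$ (Theorems 4.1 and 5.3).

All these rates concern outcome sets. They pass to the decisions when $F$ separates decisions at a Hölder rate (Corollary 4.2).

Our tools are scalarizing functionals that are Lipschitz and strictly monotone with a power-type modulus. One starting point is an integral of $\varphi$, in the spirit of the hypervolume and integral R2 indicators for the Pareto cone [18, 19]; see [6] for a recent relative. For Hölder structures this integral has to be averaged over translations at all scales. The functional for finite sets uses insertion distances, as in farthest-first traversal [9]. The passage from functionals to solutions is a penalization of Ekeland type [5].

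Section 2 fixes the setting, and Section 3 constructs the functionals. Section 4 proves the existence and density theorem, and Section 5 proves sharpness. Section 6 treats uncertain optimization.

## 2. Preliminaries

Let $Y$ be a real normed space with closed unit ball $\mathbb B$. We denote by $\mathcal C(Y)$ the family of its nonempty compact subsets, with the Hausdorff distance $d_H$, and we identify points with singletons. For $\mathcal K:Y\rightrightarrows Y$ we write $y\le z$ if $z\in y+\mathcal K(y)$. We put
$$A^\uparrow:=\bigcup_{a\in A}(a+\mathcal K(a)),\qquad A\preceq B\ :\Longleftrightarrow\ B\subseteq A^\uparrow .$$
This is the relation $\preceq_l^{\mathcal K}$ of [4, 15]. Unless stated otherwise, the following holds with some $\alpha\in(0,1]$.

**Assumption (K).**

- **(K1)** Each $\mathcal K(y)$ is a proper closed convex cone, and there is $k\in Y$ with $k+\mathbb B\subseteq\mathcal K(y)$ for all $y$.
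- **(K2)** $\mathcal K(y+v)\subseteq\mathcal K(y)$ for all $y\in Y$ and $v\in\mathcal K(y)$.
- **(K3)** There is $H\ge0$ such that $\operatorname{dist}(v,\mathcal K(y'))\le H\|y-y'\|^\alpha\|v\|$ for all $y,y'\in Y$ and $v\in\mathcal K(y)$.

After rescaling $k$, condition (K1) is the assumption on the cones in [15, Section 5]. Condition (K2) is the transitivity condition (2.3) of that paper. A fixed proper closed convex cone with nonempty interior satisfies (K) with $\alpha=1$.

By (K2), the relations $\le$ and $\preceq$ are preorders, and $A\preceq B$ implies $B^\uparrow\subseteq A^\uparrow$. By (K3), the graph of $\mathcal K$ is closed, so $A^\uparrow$ is closed for compact $A$.

For $A,B\in\mathcal C(Y)$ we use the functional of [15] and a companion:
$$\varphi(A,B):=\inf\{t\ge0\mid A\preceq B+tk\},\qquad \theta(A,B):=\inf\{t\ge0\mid A-tk\preceq B\}.$$
They coincide for a fixed cone. The advantage of $\theta$ is that it satisfies the triangle inequality for variable structures too.

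Let $S$ be a compact metric space and let $F:S\to\mathcal C(Y)$ be continuous. We study the problem
$$\mathcal K\text{-}\min_{x\in S}F(x).\tag{P}$$

**Definition 2.1.** A point $\bar x\in S$ is a *minimal solution* of (P) if $F(x)\preceq F(\bar x)$ implies $F(\bar x)\preceq F(x)$. It is *strictly minimal* if $F(x)\preceq F(\bar x)$ implies $x=\bar x$.

**Definition 2.2.** Let $p\ge1$. A point $\bar x\in S$ is a *solution of order $p$* if there is $C>0$ such that
$$\varphi(F(\bar x),F(x))^p\le C\,\varphi(F(x),F(\bar x))\qquad\text{for all }x\in S.\tag{2.1}$$

Such a point is a minimal solution. Inequality (2.1) expresses well-posedness in the image, with a rate:
$$F(x)\preceq F(\bar x)+\varepsilon k\quad\Longrightarrow\quad F(\bar x)\preceq F(x)+(C\varepsilon)^{1/p}k .$$
For single-valued $F$ and $\mathcal K\equiv\mathbb R^m_+$, order one is Geoffrion's proper efficiency.

**Lemma 2.3.** *Let $A,B,Z\in\mathcal C(Y)$ and $t\ge0$. Both infima above are attained, and the following hold.*

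(a) *$\varphi(A,B)=\max_{b\in B}\varphi(A,b)$, and $\varphi(A,\cdot)$ is $1$-Lipschitz. Moreover, $\varphi(A,z-tk)\le\varphi(A,z)+t$, with equality if $\varphi(A,z)>0$.*

(b) *$A-tk\preceq A$. If $A\preceq B$, then $A-tk\preceq B-tk$.*

(c) *$\theta(A,Z)\le\theta(A,B)+\theta(B,Z)$ and $\theta(A,B)\le\varphi(A,B)\le d_H(A,B)$.*

(d) *For every bounded $W\subseteq Y$ there is $\kappa\ge1$ such that, for $A,B\subseteq W$, $z\in W$ and $t\le\operatorname{diam}W$,*
$$\varphi(A,z)\le\varphi(A-tk,z)+\kappa t^\alpha,\qquad \varphi(A,B)\le\kappa\,\theta(A,B)^\alpha .$$

*Proof.* (a) By (K1), $u+\|u\|k\in\mathcal K(y)$ for all $u,y\in Y$. Hence $A^\uparrow+u+\|u\|k\subseteq A^\uparrow$, which gives the Lipschitz bound. The set of real $\tau$ with $z+\tau k\in A^\uparrow$ is nonempty, closed and upward closed. This gives the other assertions and the attainment for $\varphi$.

(b) We have $y-tk\le y$, so $\mathcal K(y)\subseteq\mathcal K(y-tk)$ by (K2). Therefore $y\le z$ implies $y-tk\le z-tk$. Attainment for $\theta$ follows from compactness and the closed graph.

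(c) If $A-sk\preceq B$ and $B-tk\preceq Z$ with $s\ge0$, then $A-(s+t)k\preceq B-tk\preceq Z$ by (b). Likewise, $A\preceq B+tk$ implies $A-tk\preceq B$. The last inequality follows from (a).

(d) Let $s:=\varphi(A-tk,z)\le\varphi(A,z)\le\operatorname{diam}W$. For some $a\in A$ we have
$$v:=z-a+(s+t)k\in\mathcal K(a-tk),$$
and $\|v\|$ is bounded in terms of $W$ and $k$. By (K3) and (K1), $v+\tau k\in\mathcal K(a)$ with $\tau:=H(t\|k\|)^\alpha\|v\|$. Thus $\varphi(A,z)\le s+t+\tau\le s+\kappa t^\alpha$. For the second estimate take $t=\theta(A,B)$ and $z\in B$. □

## 3. Scalarization without a reference solution

Fix a nonempty bounded set $\Omega\subseteq Y$ and $D\ge1$ with $\operatorname{diam}\Omega\le D$. Let $W$ be a closed ball containing $\Omega+D\mathbb B+[-D,D]k$, and let $\kappa$ be its constant from Lemma 2.3(d). Let $\mathcal A$ be a family of nonempty compact subsets of $\Omega$.

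**Definition 3.1.** A bounded function $\Psi:\mathcal A\to\mathbb R$ is a *scalarizing functional of order $p$* if, for some $c>0$,
$$\Psi(B)-\Psi(A)\ \ge\ c\,\varphi(B,A)^p-\theta(A,B)\qquad\text{for all }A,B\in\mathcal A.\tag{3.1}$$

Such a functional is $1$-Lipschitz for $d_H$. It is also strictly monotone: $A\preceq B$ implies $\Psi(A)\le\Psi(B)$, with equality only if $B\preceq A$.

### 3.1. Compact sets

We use the weights $w_j:=1/(j(j+1))$, $j\ge1$. Their sum is one, and $\inf_j 2^{\gamma j}w_j>0$ for every $\gamma>0$.

**Theorem 3.2.** *The family $\mathcal A$ admits a scalarizing functional of order $p$ in each of the following cases.*

(a) *$\dim Y=m<\infty$, and either $p>m-1+1/\alpha$, or $\alpha=1$ and $p=m$. Here $\Psi$ and $c$ depend only on $\mathcal K$, $k$, $p$ and $\Omega$.*

(b) *For some $s\ge0$ and $C_0>0$ and all $\delta\in(0,D]$, the space $(\mathcal A,d_H)$ has a $\delta$-net with at most $C_0\delta^{-s}$ members, and $p>s+1/\alpha$.*

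(c) *$\alpha=1$, $\mathcal A=F(S)$ for a Lipschitz map $F$ on a compact set $S\subseteq\mathbb R^d$, and $p=d+1$.*

*Proof.* (a) Define
$$\Phi(A):=\int_W\varphi(A,z)\,dz,\qquad \lambda:=\kappa\operatorname{vol}(W).$$
The functional $\Phi$ is monotone with respect to $\preceq$. By Lemma 2.3(d), for $A\subseteq\Omega$ and $t,\eta\in[0,D]$,
$$0\le\Phi(A-tk)-\Phi(A-(t+\eta)k)\le\lambda\eta^\alpha.\tag{3.2}$$

We first prove a lower estimate. For compact sets $E',B'$ and $0<\gamma\le D$,
$$E'\preceq B',\quad a\in\Omega\cap E'^\uparrow,\quad\varphi(B',a)\ge\gamma\quad\Longrightarrow\quad\Phi(B')-\Phi(E')\ge c_1\gamma^m.\tag{3.3}$$
Consider the points $z=a+u-tk$ with $\|u\|\le\gamma/4$ and $0\le t\le1$. They form a subset of $W$ whose volume is at least a constant times $\gamma^{m-1}$. At these points Lemma 2.3(a) gives
$$\varphi(B',z)\ge t+3\gamma/4,\qquad \varphi(E',z)\le t+\gamma/4 .$$
At all other points $\varphi(B',z)\ge\varphi(E',z)$. This proves (3.3).

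Now let $A,B\in\mathcal A$, and put
$$E:=A\cup B,\qquad\varepsilon:=\theta(A,B)\le D,\qquad\delta:=\varphi(B,A)\le D .$$
Then $A-\varepsilon k\preceq E\preceq B$. Choose $a\in A$ with $\varphi(B,a)=\delta$.

If $\alpha=1$, then $\Phi(A)\le\Phi(E)+\lambda\varepsilon$ by (3.2), and $\Phi(B)\ge\Phi(E)+c_1\delta^m$ by (3.3). So $\Psi:=\Phi/\lambda$ has order $m$, and hence every larger order.

Let $\alpha<1$. For $0<\eta\le1$ define
$$\Phi_\eta(A):=\eta^{-\alpha}\int_0^\eta\Phi(A-tk)\,dt .$$
These functionals are uniformly bounded on $\mathcal A$, and they are monotone by Lemma 2.3(b). A change of variables and (3.2) give
$$\Phi_\eta(A)-\Phi_\eta(A-\varepsilon k)=\eta^{-\alpha}\int_0^\varepsilon\big[\Phi(A-tk)-\Phi(A-(t+\eta)k)\big]\,dt\le\lambda\varepsilon .$$
Consequently, for every $\eta$,
$$\Phi_\eta(B)-\Phi_\eta(A)\ge\big[\Phi_\eta(B)-\Phi_\eta(E)\big]-\lambda\varepsilon,\tag{3.4}$$
and the bracket is nonnegative. Set
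$$\Psi:=\lambda^{-1}\sum_{j\ge1}w_j\,\Phi_{2^{-j}} .$$

If $\delta=0$, then (3.4) gives (3.1). Otherwise let $j\ge1$ be the least index such that $\eta:=2^{-j}$ satisfies $\kappa\eta^\alpha\le\delta/2$. Then $\eta\ge c_2\delta^{1/\alpha}$. For $0\le t\le\eta$, Lemma 2.3(d) gives $\varphi(B-tk,a)\ge\delta/2$. We apply (3.3) to $E-tk$ and $B-tk$ and integrate in $t$. The bracket in (3.4) is then at least $c_1\eta^{1-\alpha}(\delta/2)^m$. Therefore, for every $\gamma>0$,
$$\Psi(B)-\Psi(A)\ge c_3\,\eta^{1-\alpha+\gamma}\delta^m-\varepsilon\ge c_4\,\delta^{\,m-1+(1+\gamma)/\alpha}-\varepsilon .$$
A suitable choice of $\gamma$ yields (3.1).

(b) Put $\delta_j:=2^{-j}D$ and choose $\delta_j$-nets $\mathcal N_j$ as in the hypothesis. Define
$$\Psi(A):=\sum_{j\ge1}\frac{w_j}{|\mathcal N_j|}\sum_{Z\in\mathcal N_j}\theta(A,Z+\delta_jk).$$
The coefficients sum to one, and $\theta(B,T)-\theta(A,T)\ge-\theta(A,B)$ for every compact $T$. It therefore suffices to find one term with a large difference.

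Let $\delta:=\varphi(B,A)>0$, and let $j$ be the least index with $3\delta_j\le\delta$. Then $\delta_j>\delta/6$. Choose $Z\in\mathcal N_j$ with $d_H(A,Z)\le\delta_j$, and put $T:=Z+\delta_jk$. Then $A\preceq T$, so $\theta(A,T)=0$. On the other hand, $\varphi(B,T)\ge\delta-2\delta_j\ge\delta_j$, so $\theta(B,T)\ge(\delta_j/\kappa)^{1/\alpha}$. Hence
$$\Psi(B)-\Psi(A)\ge w_j\,C_0^{-1}\delta_j^{\,s}(\delta_j/\kappa)^{1/\alpha}-\theta(A,B),$$
which implies (3.1) for every $p>s+1/\alpha$.

(c) Let $L\ge D$ be a Lipschitz constant of $F$. Let $Q$ be a cube containing the $1$-neighborhood of $S$, and let $\pi:Q\to S$ be a Borel selection of nearest points. Define
$$\Psi(A):=\frac1{\operatorname{vol}(Q)}\int_Q\theta\big(A,F(\pi(u))\big)\,du .$$
Let $A=F(x)$ and $\delta:=\theta(B,A)\ge\varphi(B,A)/\kappa$. If $|u-x|\le\delta/(8L)$, then $d_H(F(\pi(u)),A)\le\delta/4$, and so
$$\theta(B,F(\pi(u)))-\theta(A,F(\pi(u)))\ge\delta/2 .$$
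For all other $u$ this difference is at least $-\theta(A,B)$. Integration gives (3.1) with $p=d+1$. □

### 3.2. Finite sets

For finite sets we can dispense with both dimensions. We assume that the cones lie in one Bishop–Phelps cone:

**(B)** There is $\ell\in Y^*$ with $\|v\|\le\ell(v)$ for all $y\in Y$ and $v\in\mathcal K(y)$.

**Theorem 3.3.** *Let (B) hold. There are a bounded functional $\Psi$ on the nonempty finite subsets of $\Omega$, a constant $c\in(0,1/D]$ and numbers $c_B>0$ such that, for all such sets $A$ and $B$,*
$$\Psi(B)-\Psi(A)\ge\max\big\{c_B\,\theta(B,A),\ (c\,\theta(B,A))^{|B|}\big\}-\theta(A,B).\tag{3.5}$$
*The functional and $c$ depend only on $\mathcal K$, $k$, $\ell$ and $\Omega$.*

*Proof.* Choose $R\ge\max\{\operatorname{diam}W,\ \sup_W\ell-\inf_W\ell\}$, and put
$$g(y):=1+\frac{\sup_W\ell-\ell(y)}R\in[1,2]\qquad(y\in W).$$
For a finite sequence $y_1,\dots,y_r$ in $W$ define
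$$\nu_1:=1,\qquad \nu_j:=\frac1R\min_{i<j}\theta(y_i,y_j)\in[0,1]\quad(j\ge2),$$
$$P_j:=8^{-j}\nu_1\cdots\nu_j,\qquad V:=\sum_{j=1}^rP_j\,g(y_j).$$
Let $\Gamma(A)$ be the maximum of $V$ over all sequences in the finite set $A\subseteq W$. A repeated point makes the corresponding $\nu_j$ zero. So the maximum is attained by a sequence of distinct points with all $\nu_j>0$, and $0<\Gamma\le2/7$.

*Monotonicity.* Replace $y_j$ by a point $y_j'\le y_j$ of $W$, and put $\Delta:=\ell(y_j-y_j')/R$. The terms before the $j$-th do not change. The remaining terms sum to $P_j\,(g(y_j)+T)$, where
$$T=\sum_{i\ge1}8^{-i}\nu_{j+1}\cdots\nu_{j+i}\,g(y_{j+i}).$$
Since $\theta(y_j',y_j)=0$, the triangle inequality shows that $\nu_j$, and hence $P_j$, does not decrease. The value $g(y_j)$ increases by $\Delta$. By (B),
$$\theta(y_j,y_j')\le\|y_j-y_j'\|\le R\Delta,$$
so each later $\nu_{j+i}$ decreases by at most $\Delta$. Thus $T$ decreases by at most $2\Delta\sum_i i\,8^{-i}=16\Delta/49$, and $V$ does not decrease. Replacing the points one at a time, we obtain that $A\preceq B$ implies $\Gamma(A)\ge\Gamma(B)$.

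*Continuity.* Translate a sequence in $\Omega$ by $-\varepsilon k$, where $0\le\varepsilon\le D$. By Lemma 2.3(c), each $\nu_j$ and each $g(y_j)$ changes by at most a constant times $\varepsilon$. Since $\sum_j(2j+1)8^{-j}<\infty$, the value $V$ changes by at most $\lambda\varepsilon$, with $\lambda\ge1$ independent of the sequence. For $\varepsilon=\theta(A,B)$ we have $A-\varepsilon k\preceq A\cup B$, and therefore
$$\Gamma(A)\ge\Gamma(A\cup B)-\lambda\,\theta(A,B).\tag{3.6}$$

*Strict increase.* Let $n:=|B|$ and $\delta:=\theta(B,A)/R>0$. Choose $a\in A$ with $\theta(b,a)\ge R\delta$ for all $b\in B$. Fix an optimal sequence $y_1,\dots,y_r$ for $B$ with $r\le n$ and $P_r>0$. Appending $a$ gives
$$\Gamma(A\cup B)-\Gamma(B)\ge P_r\,\delta/8,\tag{3.7}$$
and $P_r$ depends only on $B$.

For a uniform bound, let $j$ be the first index with $\nu_j<\delta/5$, or $j=r+1$ if there is none. Then $2\le j\le n+1$. Consider the sequence $y_1,\dots,y_{j-1},a$. Its last term is at least $P_{j-1}\delta/8$. The terms that have been dropped sum to at most $P_{j-1}(\delta/40)(16/7)$. Since $P_{j-1}\ge8^{-n}(\delta/5)^{n-1}$, we get
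$$\Gamma(A\cup B)-\Gamma(B)\ge\frac{P_{j-1}\,\delta}{16}\ge\frac14\Big(\frac\delta{40}\Big)^n.\tag{3.8}$$
By (3.6)–(3.8), the functional $\Psi:=-\Gamma/\lambda$ satisfies (3.5) with $c=1/(160\lambda R)$. □

**Remark 3.4.** (i) By Lemma 2.3(d), this functional has order $n/\alpha$ on the sets with at most $n$ points.

(ii) Transitivity cannot be omitted. Suppose that $\Psi$ is strictly monotone on the finite sets and that $y_1\le y_2\le y_3$. Then
$$\Psi(\{y_1\})=\Psi(\{y_1,y_2\})=\Psi(\{y_1,y_2,y_3\}),$$
and strict monotonicity forces $y_1\le y_3$.

## 4. Pointwise well-posedness of order $p$

We now prove the existence and density theorem. Recall that $S$ is compact, that $F:S\to\mathcal C(Y)$ is continuous and that (K) holds.

**Theorem 4.1.** *Suppose that one of the following conditions is satisfied.*

(i) *$\dim Y=m<\infty$, and either $p>m-1+1/\alpha$, or $\alpha=1$ and $p=m$.*

(ii) *$S\subseteq\mathbb R^d$, $F$ is Lipschitz, and either $p>d+1/\alpha$, or $\alpha=1$ and $p=d+1$.*

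(iii) *(B) holds, every $F(x)$ has at most $n$ points, and $p=n/\alpha$.*

(iv) *(B) holds, every $F(x)$ is finite, and $p=1/\alpha$.*

*Then the following assertions hold.*

(a) *For every $x_0\in S$ and $\varepsilon\in(0,1]$ there are $x_\varepsilon\in S$ and $C>0$ such that $F(x_\varepsilon)\preceq F(x_0)+\varepsilon k$ and*
$$\varphi(F(x_\varepsilon),F(x))^p\le C\,\theta(F(x),F(x_\varepsilon))\qquad\text{for all }x\in S.\tag{4.1}$$
*In particular, $x_\varepsilon$ is a solution of order $p$.*

(b) *In cases (i)–(iii) one can take $C=C_1\varepsilon^{-1/\alpha}$, with $C_1$ independent of $x_0$ and $\varepsilon$. In cases (i) and (iii), $C_1$ depends on $F$ only through a bounded set containing all its values.*

(c) *If $x_0$ is minimal, then also $\varphi(F(x_0),F(x_\varepsilon))\to0$ as $\varepsilon\to0$. If $x_0$ is strictly minimal, then $x_\varepsilon\to x_0$.*

*Proof.* Let $\Omega$ be a bounded set containing all values of $F$, and let $\Psi$ be the functional from Theorem 3.2 or Theorem 3.3. In case (ii), the family $F(S)$ satisfies the hypothesis of Theorem 3.2(b) with $s=d$. Choose $\omega>2\sup|\Psi|$ and put $\mu:=\omega(\kappa/\varepsilon)^{1/\alpha}$. Let $x_\varepsilon$ minimize the continuous function
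$$x\longmapsto\Psi(F(x))+\mu\,\theta(F(x),F(x_0))$$
over $S$.

Comparison with $x_0$ gives $\theta(F(x_\varepsilon),F(x_0))\le\omega/\mu$. By Lemma 2.3(d), $\varphi(F(x_\varepsilon),F(x_0))\le\varepsilon$.

Comparison with an arbitrary $x$, together with the triangle inequality, gives
$$\Psi(F(x_\varepsilon))-\Psi(F(x))\le\mu\,\theta(F(x),F(x_\varepsilon)).$$
In cases (i)–(iii), inequality (3.1) turns this into (4.1) with $C=(1+\mu)/c$. In case (iv), inequality (3.5) yields
$$c_{F(x_\varepsilon)}\,\theta(F(x_\varepsilon),F(x))\le(1+\mu)\,\theta(F(x),F(x_\varepsilon)),$$
and (4.1) follows from Lemma 2.3(d). Since $\theta\le\varphi$, this proves (a) and (b).

For (c), let $x^*$ be a cluster point of $x_\varepsilon$ as $\varepsilon\to0$. By the continuity of $\theta$ we have $F(x^*)\preceq F(x_0)$. If $x_0$ is minimal, then $F(x_0)\preceq F(x^*)$, and hence
$$\varphi(F(x_0),F(x_\varepsilon))\le d_H(F(x^*),F(x_\varepsilon)).$$
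If $x_0$ is strictly minimal, then $x^*=x_0$. Both conclusions follow from the compactness of $S$. □

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, suppose that there are $L,\beta>0$ such that the metric $d_S$ of $S$ satisfies*
$$d_S(x,x')\le L\max\{\varphi(F(x),F(x')),\varphi(F(x'),F(x))\}^\beta\qquad(x,x'\in S).$$
*Then the solutions of order $p$ are dense in the set of minimal solutions. Each of them, say $\bar x$, is strictly minimal, and*
$$F(x_i)\preceq F(\bar x)+\varepsilon_ik,\quad\varepsilon_i\to0\quad\Longrightarrow\quad d_S(x_i,\bar x)=O(\varepsilon_i^{\beta/p}).$$

*Proof.* The hypothesis makes every minimal solution strictly minimal, so density follows from Theorem 4.1(c). The rate follows from (2.1). □

Thus (P) is $k$-well-posed at $\bar x$ in the sense of [15, Definition 5.3], with a Hölder rate.

## 5. Sharpness of the order

The obstruction is a long cycle of outcome sets in which every step has a very small loss and a much larger gain. We place such cycles at infinitely many scales within one problem.

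**Theorem 5.1.** *Let $d\ge1$, $m\ge2$ and $q:=\min\{d,m-1\}$.*

(a) *For every $\alpha\in(0,1]$ there are a structure $\mathcal K$ on $\mathbb R^m$ satisfying (K) and (B), and a Lipschitz map $F:[0,1]^d\to\mathcal C(\mathbb R^m)$ with countable values, such that (P) has no solution of order $p<q+1/\alpha$. For $\alpha=1$ the structure is constant.*

(b) *If $\|y-y'\|^\alpha$ in (K3) is replaced by a suitable modulus of continuity, there is such a problem with no solution of any finite order.*

*Proof.* **Step 1: the structure.** Write $y=(u,h)\in\mathbb R^{m-1}\times\mathbb R$, with the Euclidean norm, and call $h$ the height of $y$. Put
$$\mathcal K(u,h):=\{(v,t)\mid t\ge\sigma(h)|v|\},\qquad k:=(0,3).$$
The function $\sigma$ is defined on $[0,1]$ in the table below, and it is extended continuously by constants. The table also defines a number $\eta$ in terms of parameters $\rho\in(0,1]$, $M\in\mathbb N$ and $\delta:=\rho/M$.

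| Case | $\sigma(h)$ | $\eta$ |
|---|---|---|
| (a), $\alpha=1$ | $1$ | $\delta$ |
| (a), $\alpha<1$ | $1+h^\alpha$ | $M^{-1/\alpha}$ |
| (b) | $1+1/\log(e/h)$, with $\sigma(0)=1$ | $e^{1-M}$ |

Since $1\le\sigma\le2$, conditions (K1) and (B) hold. Condition (K2) holds because $\sigma$ is nondecreasing. For $\zeta\in\mathcal K(u,h)$ we have
$$\operatorname{dist}(\zeta,\mathcal K(u',h'))\le|\sigma(h)-\sigma(h')|\,\|\zeta\|,$$
which gives (K3) or its variant in (b). Furthermore,
$$3\varphi(A,(u,h))=\max\Big\{0,\ \min_{(u',h')\in A}\big(h'+\sigma(h')|u-u'|\big)-h\Big\}.\tag{5.1}$$
In each case, for fixed $\rho$ and all sufficiently large $M$,
$$\eta\le\delta,\qquad\eta+(\sigma(\eta)-1)\rho\ge\delta.\tag{5.2}$$

**Step 2: one cycle.** All horizontal positions will lie in $\mathbb R^q\subseteq\mathbb R^{m-1}$. Fix a center $c\in\mathbb R^q$, and let $M\ge2$ satisfy (5.2). Put $N:=M^q$. Enumerate the grid $c+\delta\{M+1,\dots,2M\}^q$ as $u_1,\dots,u_N$, in such a way that $r_l:=|u_l-c|$ is nonincreasing in $l$. The $u_l$ are at least $\delta$ apart, and
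$$\rho\le r_l,\qquad r_l+\delta\le\Lambda\rho,\qquad\text{where }\Lambda:=2\sqrt q+1 .$$

We define sets $G_i$ for $i\in\mathbb Z/2N\mathbb Z$. Each consists of an *apex* above $c$ and one point above each $u_l$. The point above $u_l$ is either *high*, at height $r_l+\delta$, or *low*, at height $r_l$.

- For $0\le i\le N-1$, the apex has height $i\eta/(N-1)$ and all other points are high.
- For $N-1\le i\le2N-1$, the apex has height $\eta$, and exactly the points with $l\le i-N+1$ are low.

All heights lie in $[0,\Lambda\rho]$. Corresponding points of any two of these sets differ in height by at most $\delta$.

We claim that
$$\varphi(G_{i+1},G_i)\le\eta/N\qquad\text{for all }i.\tag{5.3}$$
For $0\le i\le N-2$, the only change is that the apex rises by $\eta/(N-1)\le3\eta/N$. For $N-1\le i\le2N-2$, no point rises. For $i=2N-1$, the new apex $(c,0)$ dominates all of $G_i$, because $\sigma(0)=1$.

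Next let $N-1\le i\le2N-2$ and $l:=i-N+2$. Then $(u_l,r_l)\in G_{i+1}$, and we claim that
$$h'+\sigma(h')|u_l-u'|\ge r_l+\delta\qquad\text{for all }(u',h')\in G_i.\tag{5.4}$$
There are three kinds of points to check.

- For the apex, (5.4) follows from (5.2) and $r_l\ge\rho$.
- For a high point above $u_{l'}$, the left side is at least $r_{l'}+\delta+|u_l-u_{l'}|\ge r_l+\delta$.
- For a low point above $u_{l'}$ we have $l'<l$, so $r_{l'}\ge r_l$ and $|u_l-u_{l'}|\ge\delta$.

Thus $N$ consecutive steps of the cycle have a gain of at least $\delta/3$. If two copies of the cycle are run with a phase shift of $N$, then at every step (5.4) applies to one of them.

**Step 3: infinitely many scales.** Put $\rho_1:=1$. Given $\rho_j$, choose $M_j\ge\max\{2,\rho_j^{-j}\}$ satisfying (5.2), and set
$$\delta_j:=\rho_j/M_j,\qquad\rho_{j+1}:=\delta_j/4 .$$
Let $\eta_j$ and $N_j$ be the corresponding numbers. Let $G^{j,\pm}_i$ be the cycles with these parameters and with centers $\pm10\Lambda\rho_je_1$.

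For $\iota=(i_j)\in I:=\prod_j\mathbb Z/2N_j\mathbb Z$ define the compact countable set
$$A(\iota):=\{0\}\cup\bigcup_{j\ge1}\big(G^{j,+}_{i_j}\cup G^{j,-}_{i_j+N_j}\big).$$
The first horizontal coordinates of $G^{j,\pm}_i$ lie in $\pm[9\Lambda\rho_j,11\Lambda\rho_j]$, and $\rho_{j+1}\le\rho_j/4$. So each of the two cycles at scale $j$ has horizontal distance at least $\Lambda\rho_j$ from the origin and from every other cycle. All heights are nonnegative. Hence (5.4) remains true when $(u',h')$ ranges over all of $A(\iota)$.

Let $\iota^{(j)}$ arise from $\iota$ by adding one to $i_j$. By (5.1), (5.3) and (5.4), for all $\iota$ and $j$,
$$\varphi(A(\iota^{(j)}),A(\iota))\le\eta_j/N_j,\qquad\varphi(A(\iota),A(\iota^{(j)}))\ge\delta_j/3\ge\tfrac13M_j^{-1-1/j}.\tag{5.5}$$
In case (a) we have $\eta_j/N_j\le M_j^{-q-1/\alpha}$, and in case (b) we have $\eta_j/N_j\le e^{1-M_j}$. Since $M_j\to\infty$, no $A(\iota)$ satisfies (2.1) within this family for $p<q+1/\alpha$ in case (a), or for any $p$ in case (b).

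**Step 4: a Lipschitz parametrization.** Since $2N_j\le(2M_j)^q$, there are injections
$$g_j:\mathbb Z/2N_j\mathbb Z\to\{0,\dots,2M_j-1\}^q .$$
Put
$$x(\iota):=\tfrac13\sum_{j\ge1}\delta_j\,g_j(i_j)\in[0,1]^q,\qquad E:=x(I).$$
The set $E$ is compact. Suppose that $\iota$ and $\iota'$ first differ at the index $j$. Since $\sum_{j'>j}2\rho_{j'}\le2\delta_j/3$, we have $|x(\iota)-x(\iota')|\ge\delta_j/9$. On the other hand, corresponding points of $A(\iota)$ and $A(\iota')$ differ in height by at most $\delta_j$.

Let $\mathcal U$ be the compact set of all horizontal positions, including $0$. By the previous paragraph, the height $h_\xi$ of the point above $\xi\in\mathcal U$ is a $9$-Lipschitz function on $E$. By McShane's theorem [17] and truncation, it extends to a $9$-Lipschitz function on $[0,1]^q$ with the same upper and lower bounds. Define
$$F(x):=\big\{\big(\xi,\ h_\xi(x)+10\operatorname{dist}(x,E)\big)\ \big|\ \xi\in\mathcal U\big\}.$$
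The values are compact, because $h_\xi\to0$ uniformly as $\xi\to0$. The map $F$ is Lipschitz, and $F(x(\iota))=A(\iota)$.

Let $x\notin E$, and let $x'$ be a nearest point of $E$. Every point of $F(x)$ lies at least $\operatorname{dist}(x,E)$ above the corresponding point of $F(x')$. Hence $F(x')\preceq F(x)$. The reverse relation fails, since $0\in F(x')$ and all points of $F(x)^\uparrow$ have positive height. So $x$ is not minimal.

The points of $E$ are excluded by (5.5). Finally, we extend $F$ to $[0,1]^d$ by ignoring the last $d-q$ variables. □

**Remark 5.2.** (i) For $d=1$, $m=2$ and $\alpha=1$, the cone is linearly isomorphic to $\mathbb R^2_+$, and there is no solution of order less than two. So Theorem 4.1(iv) fails for countable compact values.

(ii) Since $F$ is Lipschitz, the example in (a) also rules out an estimate $|x-\bar x|^p\le C\varphi(F(x),F(\bar x))$ with $p<q+1/\alpha$, at every $\bar x$.

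(iii) By the proof of Theorem 4.1, the family $F(S)$ in (a) has no scalarizing functional of order less than $q+1/\alpha$.

For finite values and $\alpha=1$, the constant in Theorem 4.1(iv) depends on the solution. Cases (i) and (iii) give the order $\min\{n,m\}$ with a constant independent of $F$. This is optimal, as the classical lexicographic segments show.

**Theorem 5.3.** *Let $r:=\min\{n,m\}\ge2$, $\mathcal K\equiv\mathbb R^m_+$ and $k=(1,\dots,1)$. For every $p<r$ and $C>0$ there is a problem (P), with finite $S$ and with values in $[0,1]^m$ of at most $n$ points, such that no $\bar x$ satisfies (2.1) with this $C$.*

*Proof.* Identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^m$. Let $N$ be large and $L:=N^r$. List $\{0,\dots,N-1\}^r$ as $g_0,\dots,g_{L-1}$ in decreasing lexicographic order.

For $g_i=(a_1,\dots,a_r)$, let $A_i$ consist of $g_i$ and the points
$$(a_1,\dots,a_{j-1},a_j+1,0,\dots,0),\qquad1\le j<r .$$
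Then $|A_i|=r$, and
$$A_i+\mathbb Z^r_+=\{z\in\mathbb Z_+^r\mid z\ge_{\rm lex}g_i\}.$$
Therefore $A_{i+1}\preceq A_i$. Also $g_{i+1}\notin A_i^\uparrow$, so $\varphi(A_i,A_{i+1})\ge1$ by integrality.

Put $\tau:=(N+1)/(L-1)\le1/2$ and $B_i:=A_i+i\tau k$. For $i<L-1$,
$$\varphi(B_{i+1},B_i)\le\tau,\qquad\varphi(B_i,B_{i+1})\ge1/2 .$$
The same bounds hold for $i=L-1$ with $B_L:=B_0$. Indeed, all coordinates in $B_0$ are at most $N$, and all coordinates in $B_{L-1}$ are at least $N+1$.

Divide all sets by $2N+1$, so that they lie in $[0,1]^m$. If one of them satisfies (2.1), then
$$C\ge2^{-p}(2N+1)^{1-p}/\tau .$$
The right side grows like $N^{r-p}$, so this is impossible for large $N$. □

## 6. Application to uncertain optimization

Let $S\subseteq\mathbb R^d$ be compact and let $\mathcal U$ be a compact metric space of scenarios. Let $f:S\times\mathcal U\to\mathbb R^m$ be continuous, and Lipschitz in $x$ uniformly in the scenario. The *optimistic solutions* of [15, Section 6] are the minimal solutions of (P) for $F(x):=f(x,\mathcal U)$.

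In computations $F$ is replaced by an approximation $G$, for instance by sampling the scenarios. The next result shows that many optimistic solutions survive this at a definite rate. We put
$$\Delta(A,B):=\max\{\varphi(A,B),\varphi(B,A)\}.$$

**Corollary 6.1.** *Let (K) hold and let $p>\min\{d,m-1\}+1/\alpha$, with equality allowed if $\alpha=1$. If $\mathcal U$ is finite and (B) holds, one may take $p=1/\alpha$. For every optimistic solution $x_0$ and every $\varepsilon>0$ there are an optimistic solution $\bar x$ with $\Delta(F(\bar x),F(x_0))\le\varepsilon$ and a constant $C'$ with the following property.*

*Let $G:S\to\mathcal C(\mathbb R^m)$ be continuous, with $\sup_x d_H(G(x),F(x))\le h\le1$. Then the problem with objective $G$ has a minimal solution $x_h$ with $G(x_h)\preceq G(\bar x)$, and every such solution satisfies*
$$\Delta(F(x_h),F(\bar x))\le C'h^{1/p}.$$

*Proof.* The map $F$ is Lipschitz, so Theorem 4.1 provides $\bar x$ close to $x_0$ in the stated sense and satisfying (4.1).

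The set $\{x\in S\mid G(x)\preceq G(\bar x)\}$ is nonempty and compact. Minimize $\Psi\circ G$ over it, with $\Psi$ from Theorem 3.2(a). By strict monotonicity and transitivity, the minimizer is a minimal solution for $G$.

For any $x_h$ with $G(x_h)\preceq G(\bar x)$, Lemma 2.3(c) gives $\theta(F(x_h),F(\bar x))\le2h$. By (4.1) and Lemma 2.3(d),
$$\varphi(F(\bar x),F(x_h))\le(2Ch)^{1/p},\qquad\varphi(F(x_h),F(\bar x))\le\kappa(2h)^\alpha .$$
Since $\alpha\ge1/p$ and $h\le1$, the assertion follows. □

The maps constructed in Theorem 5.1 have the form $f(x,\mathcal U)$ with a countable compact scenario set. So the threshold for the order is sharp within uncertain vector optimization as well.

## 7. Conclusion

Under Assumption (K), every Lipschitz set optimization problem with compact feasible set in $\mathbb R^d$ and compact values in $\mathbb R^m$ has solutions of every order above $\min\{d,m-1\}+1/\alpha$, and these approximate all minimal values. For $m\ge2$ no smaller order can be guaranteed. The threshold itself is attained for constant and Lipschitz structures. We have not decided whether it is attained for $\alpha<1$, and for finite values we have proved sharpness only when $\alpha=1$. The effect of smoothness of the objective on the threshold is a natural next question.
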